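\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Capa}{Cap}

\title[Optimal shape design for conservative equations]{Optimal shape design for 2D wave and Schr\"odinger equations in large time:\\ gaps and oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tr\'elat, Zhang and Zuazua proved that, in \v{S}ver\'ak's class of planar domains, time-averaged optimal design for the heat equation converges to the stationary problem. They asked what happens for conservative equations. We show that their theorem does not extend to the wave or the Schr\"odinger equation, whichever limit problem is chosen. First, let the design region and the observation region be piecewise smooth Jordan domains, the second compactly contained in the first. Then, for an open set of sources and targets, the optimal value stays strictly between the stationary optimum and the infinite-horizon optimum, and no fixed shape is asymptotically optimal. For a square in a rectangle and explicit data, we compute its limit. Second, for designs with connected complement in a square, we construct an observation region with a cusp and an open set of data for which neither the optimal values nor the optimal shapes converge. The values oscillate on the scale of the logarithm of the time horizon, which is the fastest possible.
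\end{abstract}

\maketitle

\section{Introduction and main results}

We study the large-time behavior of optimal shapes for conservative equations in the geometric setting of \v{S}ver\'ak \cite{S}. Let $\D\subset\R^2$ be a bounded open set, let $\omega\subset\D$ be open and nonempty, and let $N\geq1$. The admissible designs are the elements of
\[
\mathcal O_\omega^N=\big\{\Omega\text{ open}\ \big|\ \omega\subset\Omega\subset\D,\ \ \bar\D\setminus\Omega\text{ has at most $N$ components}\big\}.
\]
The distance $d_{H^c}$ between two designs is the Hausdorff distance between their complements in $\bar\D$. We write $(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$ for the scalar product and the norm of $H^1(\omega)$. The \emph{data} are a real source and a real target, $(f,z)\in L^2(\D)\times H_0^1(\D)$.

\medskip
\noindent\textbf{Conservative optimal design problem.}
Let $y$ solve one of the equations
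\begin{equation}\label{eq}
\partial_t^2y-\triangle y=f,\qquad\qquad -i\partial_ty-\triangle y=f
\end{equation}
in $\Omega$, with homogeneous Dirichlet conditions and zero initial data. Starting from rest spares us any convention for transporting initial data from one domain to another. For $T>0$ we consider
\[
(P^T):\qquad J^T=\min_{\Omega\in\mathcal O_\omega^N}J^T(\Omega),\qquad J^T(\Omega)=\frac1T\int_0^T\|y(t)-z\|_\omega^2\,dt .
\]
All our results hold for each of the two equations. We set $\theta(\mu)=\sqrt\mu$, $c_0=\frac12$ for the wave equation, and $\theta(\mu)=\mu$, $c_0=1$ for the Schr\"odinger equation.

\medskip
\noindent\textbf{Two candidate limit problems.}
Let $p_\Omega\in H_0^1(\Omega)$ solve $-\triangle p_\Omega=f$. The stationary problem and the infinite-horizon problem are
\begin{align*}
(P^s):\qquad& J^s=\min_{\Omega\in\mathcal O_\omega^N}J^s(\Omega),& J^s(\Omega)&=\|p_\Omega-z\|_\omega^2,\\
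(P^\infty):\qquad& J^\infty=\inf_{\Omega\in\mathcal O_\omega^N}J^\infty(\Omega),& J^\infty(\Omega)&=\lim_{T\to+\infty}J^T(\Omega).
\end{align*}
The last limit exists for every $\Omega$ (Lemma \ref{lem:cost}).

\medskip
\noindent\textbf{Long-time behavior.}
For the heat equation the two candidates coincide. In that case Tr\'elat, Zhang and Zuazua \cite[Theorem 1.1 and Corollary 1.2]{TZZ} proved three facts: $J^T\to J^s$; closure points of optimal shapes solve $(P^s)$; and a solution of $(P^s)$ is optimal for $(P^T)$ up to $O(T^{-1/2})$. In \cite[Section 4]{TZZ} they left the equations \eqref{eq} open, and suggested that the optimal shapes might then oscillate.

Since solutions of \eqref{eq} do not settle down, one does not expect $(P^s)$ to be the right limit. The natural guess is that the three facts hold with $(P^\infty)$ in its place. We show that this is false, and that in general no limit problem can work.

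Our first result is stated under the following assumption.
\begin{itemize}
\item[(H)] $\D$ and $\omega$ are piecewise smooth Jordan domains, and $\bar\omega\subset\D$.
\end{itemize}
Put $R=\D\setminus\bar\omega$. Eigenvalues always refer to the Dirichlet Laplacian and are counted with multiplicity. For an eigenvalue $\lambda$ of $\omega$, we define two integers $m^-\leq m^+$:
\begin{itemize}
\item $m^--1$ is the largest number of piecewise smooth Jordan domains with first eigenvalue less than $\lambda$ whose closures are disjoint subsets of $R$;
\item $m^+$ is the multiplicity of $\lambda$ in $\omega$, plus the number of eigenvalues of $R$ in $(0,\lambda]$.
\end{itemize}
We also set
\begin{equation}\label{kappa}
\kappa_m=\inf\bigg\{\int_0^1\Big|\sum_{k=1}^mw_ke^{ia_kt}\Big|^2dt\ \bigg|\ a_k\in\R,\ w_k\geq0,\ \sum_{k=1}^mw_k=1\bigg\}.
\end{equation}

\begin{theorem}\label{thm:gap}
Assume {\rm(H)} and let $N\geq1$. Let $\lambda$ be an eigenvalue of $\omega$ and $\Lambda=c_0(1+\lambda)$. There exist $M_0>0$ and an associated $L^2$-normalized eigenfunction $\phi$, extended by zero, such that for $f=\lambda\phi$ and $z=-M\phi$ with $M\geq M_0$,
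\begin{gather}
\Lambda\kappa_{m^+}\leq\liminf_{T\to+\infty}(J^T-J^s)\leq\limsup_{T\to+\infty}(J^T-J^s)\leq\Lambda\kappa_{m^-},\label{gapT}\\
\frac{\Lambda}{m^+}\leq J^\infty-J^s\leq\frac{\Lambda}{m^-}.\label{gapinf}
\end{gather}
\end{theorem}

We shall see that $\frac12\leq m\kappa_m<0.88$ for $m\geq2$, and that $m\kappa_m\to\frac12$. This produces a gap in every geometry satisfying (H), for instance for two concentric discs.

\begin{corollary}\label{cor:all}
Assume {\rm(H)} and let $N\geq1$. There is a nonempty open set of data for which $J^\infty>J^s$ and
\[
0.3\leq\frac{J^T-J^s}{J^\infty-J^s}\leq0.8\qquad\text{for all large }T.
\]
For these data, every fixed design $\Omega\in\mathcal O_\omega^N$ satisfies
\[
\liminf_{T\to+\infty}\big(J^T(\Omega)-J^T\big)\geq0.2\,(J^\infty-J^s)>0 .
\]
\end{corollary}

When $m^-=m^+$, the theorem gives the limit exactly.

\begin{corollary}\label{cor:rect}
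Let $m\geq2$, $N\geq1$, $\omega=(0,\pi)^2$ and $\D=(-\varepsilon,m\pi+\varepsilon)\times(-\varepsilon,\pi+\varepsilon)$, with $\varepsilon>0$ small. Let $\phi=\frac2\pi\sin x_1\sin x_2$ in $\omega$, $f=2\phi$ and $z=-M\phi$, with $M$ large. Then
\[
\lim_{T\to+\infty}J^T=J^s+3c_0\kappa_m,\qquad J^\infty=J^s+\frac{3c_0}m,
\]
and $(P^\infty)$ has no solution. Every closure point $\Omega^*$ of minimizers of $(P^T)$, as $T\to+\infty$, satisfies $J^\infty(\Omega^*)=J^s+3c_0$.
\end{corollary}

The mechanism is the following. The designer builds in $R$ a chain of cavities tuned to the frequency of $\phi$, and couples them through windows whose strength is of order $1/T$. The energy then leaves $\omega$ on the time scale $T$, and its return can be postponed beyond the horizon. An infinite-horizon average always pays for this return.

One might still hope that $(P^T)$ converges to some relaxed problem. Our second result excludes this in general.

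\begin{theorem}\label{thm:osc}
Let $\D=(0,\pi)^2$ and $N=1$. There exist a connected open set $\omega\subset\D$, bounded by finitely many $C^{1,1}$ arcs and not satisfying {\rm(H)}, a nonempty open set $\mathcal U$ of data, and numbers $\rho>1$ and $T_*,d>0$ with the following properties. Set $T_n=T_*\rho^n$ and $T_n'=\rho^n$. For all data in $\mathcal U$ and any choice of minimizers $\Omega^T$ of $(P^T)$:
\begin{itemize}
\item[(i)] $J^{T_n}\leq J^{T'_n}-d$ for all large $n$;
\item[(ii)] $d_{H^c}(\Omega^{T_n},\D)\to0$, whereas $d_{H^c}(\Omega^{T_n'},\D)\geq d$ for all large $n$;
\item[(iii)] the design $\D$ is not a closure point of any minimizing sequence of $(P^s)$ or of $(P^\infty)$.
\end{itemize}
\end{theorem}

The next elementary proposition records what does survive. It shows that the values cannot oscillate faster than in Theorem \ref{thm:osc}, and that multiple eigenvalues are the only obstruction to convergence towards $(P^\infty)$.

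\begin{proposition}\label{prop:general}
For arbitrary $\D$, $\omega$ and $N$ with $\mathcal O_\omega^N\neq\emptyset$, and arbitrary data:
\begin{itemize}
\item[(i)] $J^s\leq\liminf_{T\to+\infty}J^T\leq\limsup_{T\to+\infty}J^T\leq J^\infty$;
\item[(ii)] $|J^T-J^{T'}|\leq C|\log(T/T')|$ for all $T,T'>0$;
\item[(iii)] if $T_n\to+\infty$ and minimizers of $(P^{T_n})$ converge to a design $\Omega^*$ whose eigenvalues are all simple, then $J^{T_n}\to J^\infty=J^\infty(\Omega^*)$.
\end{itemize}
\end{proposition}

In particular, for the data of Corollary \ref{cor:all}, every closure point of optimal shapes has a multiple eigenvalue.

As far as we know, the earlier results on the large-time limit of such design problems all concern dissipative equations. Besides \cite{TZZ}, they include two-phase heat conduction \cite{AMP} and the Navier--Stokes equations \cite{Si,HKS}. Turnpike properties have been proved for moving heat sources \cite{LTZ} and for controlled undamped oscillators \cite{ZT}. Optimal design for the wave equation in \v{S}ver\'ak's class, with a fixed horizon, was treated in \cite{Cea}. Long-time averages of waves, and the role of multiple eigenvalues in them, appear in the work \cite{PTZ} on optimal sensors in a fixed domain.

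Several of our tools are known. Realizing a prescribed matrix by weakly coupled cavities goes back to Colin de Verdi\`ere \cite{CdV}. The temporary absorption of energy by attached oscillators is called apparent damping in structural dynamics \cite{CA}. The description of eigenvalue splitting by a capacity form is due to Courtois \cite{Co} and was refined in \cite{AFHL,ALM,He}, where the influence of nodal lines is analyzed. We need uniform versions of these perturbation results, and we prove them below. Our contribution lies in lower bounds that are valid for all admissible designs, in the constructions that match them, and in an observation region that prevents convergence.

Section \ref{sec:pre} gathers spectral preliminaries and proves Proposition \ref{prop:general}. Theorem \ref{thm:gap} and its corollaries are proved in Section \ref{sec:gap}, and Theorem \ref{thm:osc} in Section \ref{sec:osc}. Section \ref{sec:con} lists some remaining questions.

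\section{Preliminaries}\label{sec:pre}

Functions in $H_0^1(\Omega)$ are extended by zero. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\D)$ and to operators on that space. We denote by $\triangle_\Omega$ the Dirichlet Laplacian of $\Omega$, and by $G_\Omega F\in H_0^1(\Omega)$ the solution of $-\triangle u=F$ in $\Omega$. Eigenfunctions are real. We write $\sinc a=\sin a/a$. For $T=\infty$, we interpret $\sinc(Ta)$ as $1$ if $a=0$ and as $0$ otherwise.

\subsection{Continuity with respect to the design}

\begin{theorem}[\cite{S}]\label{thm:sverak}
The open subsets of $\D$ whose complement in $\bar\D$ has at most $N$ components form a compact set for $d_{H^c}$, in which $\mathcal O_\omega^N$ is closed. If $\Omega_n\to\Omega$ in this set, then $G_{\Omega_n}F\to G_\Omega F$ in $H_0^1(\D)$ for every $F\in H^{-1}(\D)$.
\end{theorem}

It follows that $\|G_{\Omega_n}-G_\Omega\|\to0$ (see \cite{BB}). Hence the eigenvalues converge and, along a subsequence, orthonormal eigenfunctions of $\Omega_n$ converge in $H_0^1(\D)$ to an orthonormal basis of eigenfunctions of $\Omega$. By expanding in eigenfunctions, we see that $J^T(\cdot)$ is continuous for $T<\infty$. Thus $(P^T)$ has minimizers, as does $(P^s)$.

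If $\Omega'\subset\Omega$, then $G_{\Omega'}u$ is the projection of $G_\Omega u$ onto $H_0^1(\Omega')$ for the Dirichlet scalar product. Therefore $V=G_\Omega-G_{\Omega'}$ satisfies
\begin{equation}\label{nested}
(Vu,u)=\|\nabla Vu\|^2\geq0,\qquad\|Vu\|^2\leq\|V\|\,(Vu,u).
\end{equation}

\subsection{Spectral form of the cost}
Set
\[
v(t)=e^{-it\theta(-\triangle_\Omega)}p_\Omega,\qquad\E^T(\Omega)=\frac1T\int_0^T\|v(t)\|_\omega^2\,dt .
\]
Then $y=p_\Omega-\operatorname{Re}v$ for the wave equation, and $y=p_\Omega-v$ for the Schr\"odinger equation. The group in this formula preserves the $H^1$ norm, so $y(t)$ is bounded in $H^1$ by $C\|f\|$, uniformly in $t$ and $\Omega$. Consequently, \emph{all our costs are locally Lipschitz functions of the data, uniformly in $T$ and $\Omega$.}

\begin{lemma}\label{lem:cost}
The limit $\E^\infty(\Omega)=\lim_{T\to+\infty}\E^T(\Omega)$ exists. Uniformly in $\Omega$ and $T\in(0,\infty]$,
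\begin{equation}\label{reduction}
J^T(\Omega)=J^s(\Omega)+c_0\E^T(\Omega)+O(1/T).
\end{equation}
Let $\psi_k$ be finitely many eigenfunctions of $\Omega$, with eigenvalues $\mu_k$, and suppose that $\|p_\Omega-\sum_kc_k\psi_k\|_{H^1}\leq\varepsilon\leq1$ with real $c_k$. Then, with the same uniformity,
\begin{equation}\label{trunc}
\E^T(\Omega)=\sum_{j,k}c_jc_k(\psi_j,\psi_k)_\omega\sinc\big(T(\theta(\mu_j)-\theta(\mu_k))\big)+O(\varepsilon).
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{trunc} follows from the conservation of the $H^1$ norm, and it implies that the limit exists. Let $B$ be the complex bilinear extension of $(\cdot,\cdot)_\omega$. The difference $\|y-z\|_\omega^2-J^s(\Omega)-c_0\|v\|_\omega^2$ is the real part of
\[
F(t)=-2B(v(t),p_\Omega-z)+(1-c_0)B(v(t),v(t)).
\]
The function $F$ extends holomorphically to $\operatorname{Im}t<0$. Since all eigenvalues are at least $\lambda_1(\D)$, it satisfies $|F(t)|\leq Ce^{-\theta(\lambda_1(\D))|\operatorname{Im}t|}$ there. Replacing $[0,T]$ by two vertical half-lines gives $|\int_0^TF\,dt|\leq C$.
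\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
The first inequality of (i) follows from \eqref{reduction}, and the last from $J^T\leq J^T(\Omega)$. The integrand of $J^T(\Omega)$ is uniformly bounded, so $|T\frac{d}{dT}J^T(\Omega)|\leq C$. This gives (ii).

For (iii), fix $\varepsilon>0$ and approximate $p_{\Omega^*}$ within $\varepsilon/2$ by its first $K$ modes. For large $n$, the first $K$ modes of the minimizer $\Omega^{T_n}$ approximate $p_{\Omega^{T_n}}$ within $\varepsilon$. Their frequencies have distinct limits, so the off-diagonal terms of \eqref{trunc} tend to zero. Hence $J^{T_n}\to J^\infty(\Omega^*)\geq J^\infty$, and (i) gives equality.
\end{proof}

\subsection{Splitting of a multiple eigenvalue}
The next statement is a form of the lemma on small eigenvalues used in \cite{Co,ALM}.

\begin{lemma}\label{lem:split}
Let $\lambda$ be an eigenvalue of $\Omega^0\subset\D$, with eigenspace $E$. There are $\varepsilon_0,C>0$ with the following property. If $\|G_\Omega-G_{\Omega^0}\|<\varepsilon_0$, then $\Omega$ has exactly $\dim E$ eigenvalues $\mu_k$ with $|\mu_k^{-1}-\lambda^{-1}|<\varepsilon_0$, and associated orthonormal eigenfunctions $\psi_k$ satisfy
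\begin{equation}\label{split}
\Big|\sum_k(\mu_k^{-1}-\lambda^{-1})(u,\psi_k)^2-\big((G_\Omega-\lambda^{-1})u,u\big)\Big|\leq C\|(G_\Omega-\lambda^{-1})u\|^2
\end{equation}
for all real $u\in L^2(\D)$. The projection onto the span of the $\psi_k$ tends to the projection onto $E$ as $\|G_\Omega-G_{\Omega^0}\|\to0$.
\end{lemma}

\begin{proof}
Let $3\varepsilon_0$ be the distance from $\lambda^{-1}$ to the rest of the spectrum of $G_{\Omega^0}$. The eigenvalue count and the convergence of projections are standard. Every other point $x$ of the spectrum of $G_\Omega$ satisfies $|x-\lambda^{-1}|\leq(2\varepsilon_0)^{-1}|x-\lambda^{-1}|^2$. Integrating this against the spectral measure of $u$ gives \eqref{split}.
\end{proof}

\subsection{The constants $\kappa_m$}
The following use of Fej\'er kernels is classical in the theory of exponential sums (see \cite{Mo}).

\begin{lemma}\label{lem:kappa}
We have $\frac12\leq m\kappa_m<0.88$ for $m\geq2$, and $m\kappa_m\to\frac12$ as $m\to\infty$.
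\end{lemma}

\begin{proof}
The integrand $P(t)$ in \eqref{kappa} is even and nonnegative. Hence
\[
2\int_0^1P\geq\int_{-1}^1(1-|t|)P=\sum_{j,k}w_jw_k\sinc^2\frac{a_j-a_k}2\geq\sum_kw_k^2\geq\frac1m.
\]
Conversely, take $w_k=1/m$ and $a_k=kb$ with $\pi<b<2\pi$. Then
\[
m\kappa_m\leq\frac1b\int_0^b\frac{\sin^2(mt/2)}{m\sin^2(t/2)}\,dt\leq\frac1b\Big(\pi+\frac2m\Big|\cot\frac b2\Big|\Big).
\]
The choice $b=3\pi/2$ gives the bound $0.88$. Letting $m\to\infty$ and then $b\to2\pi$ gives the limit.
\end{proof}

\section{Proof of Theorem \ref{thm:gap}}\label{sec:gap}

Let $E_\omega$ be the eigenspace of $\omega$ for $\lambda$. By unique continuation, there is a smooth point $X_1\in\partial\omega$ at which the inward normal derivative is a nonzero linear form on $E_\omega$. We take for $\phi$ the unit vector of $E_\omega$ that is orthogonal to the kernel of this form and on which the form is positive. Note that $\|\phi\|_\omega^2=1+\lambda$.

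\begin{proof}[\textbf{Proof of Theorem \ref{thm:gap}}]
The proof has four steps.

\medskip
\noindent\textbf{Step 1. Lower bounds.}
Let $\Omega\in\mathcal O_\omega^N$, and let $\nu$ be the spectral measure of $\phi$ for $-\triangle_\Omega$. Since $\phi\in H_0^1(\Omega)$, it is a probability measure with mean $\|\nabla\phi\|^2=\lambda$. As $p_\Omega=\lambda G_\Omega\phi$, we have
\[
\delta(\Omega):=\|\nabla(p_\Omega-\phi)\|^2=\int\frac{(\mu-\lambda)^2}\mu\,d\nu(\mu)=\lambda\Big(\int\frac\lambda\mu\,d\nu(\mu)-1\Big).
\]
Because $\phi$ vanishes outside $\omega$, scalar products with $\phi$ in $H^1(\omega)$ and in $H^1(\Omega)$ coincide. Thus
\begin{equation}\label{survival}
(v(t),\phi)_\omega=(1+\lambda)\int e^{-it\theta(\mu)}\,d\tilde\nu(\mu),\qquad d\tilde\nu=\frac{\lambda(1+\mu)}{(1+\lambda)\mu}\,d\nu .
\end{equation}
At $t=0$ this reads $(p_\Omega,\phi)_\omega=1+\lambda+\delta(\Omega)/\lambda$. In particular $\tilde\nu$ has mass at least $1$. Expanding $J^s(\Omega)=\|(p_\Omega-\phi)+(M+1)\phi\|_\omega^2$ and comparing with the admissible design $\omega$, we get
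\begin{equation}\label{penalty}
J^s=(M+1)^2(1+\lambda),\qquad J^s(\Omega)\geq J^s+\frac{2(M+1)}\lambda\,\delta(\Omega).
\end{equation}

We claim that, for some $\eta>0$, every design with $\delta(\Omega)\leq\eta$ has at most $m^+$ eigenvalues in $I=[\lambda-\eta,\lambda+\eta]$. Otherwise, Theorem \ref{thm:sverak} provides a design $\Omega^*$ with $\delta(\Omega^*)=0$ in which $\lambda$ has multiplicity greater than $m^+$. Then $\phi=p_{\Omega^*}$ is an eigenfunction of $\Omega^*$, and so it is analytic in $\Omega^*$. Since it vanishes in $R$, the set $\Omega^*$ cannot meet $\partial\omega$. Thus $\Omega^*$ is the union of $\omega$ and of an open subset of $R$. By domain monotonicity, the multiplicity of $\lambda$ is at most $m^+$. This contradiction proves the claim.

We have $\tilde\nu(\R\setminus I)\leq C\delta(\Omega)$, because $1+\mu\leq C(\mu-\lambda)^2$ outside $I$. Put $k_T=\kappa_{m^+}$ for $T<\infty$, and $k_\infty=1/m^+$. Suppose that $\delta(\Omega)\leq\eta$. Then $\tilde\nu$ has at most $m^+$ atoms in $I$. We use \eqref{survival}, the Cauchy--Schwarz inequality in $H^1(\omega)$, and the triangle inequality for the quadratic mean in time. They give
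\[
\Big(\frac{\E^T(\Omega)}{1+\lambda}\Big)^{1/2}\geq\tilde\nu(I)\sqrt{k_T}-\tilde\nu(\R\setminus I)\geq\sqrt{k_T}-2C\delta(\Omega).
\]
For $T=\infty$ we used that the mean of $|\sum_kw_ke^{ia_kt}|^2$ is $\sum_kw_k^2$ when the $a_k$ are distinct. It follows that $\E^T(\Omega)\geq(1+\lambda)k_T-C_1\delta(\Omega)$, with $C_1$ independent of $M$, $T$ and $\Omega$. After increasing $C_1$, this holds trivially when $\delta(\Omega)>\eta$ as well.

Choose $M_0$ with $2(M_0+1)/\lambda\geq C_1+1$. By \eqref{reduction} and \eqref{penalty},
\begin{equation}\label{lower}
J^T(\Omega)\geq J^s+\Lambda k_T+\delta(\Omega)-\frac CT\qquad\forall\,\Omega\in\mathcal O_\omega^N,\quad\forall\,T\in(0,\infty].
\end{equation}
This proves the lower bounds in \eqref{gapT} and \eqref{gapinf}.

\medskip
\noindent\textbf{Step 2. A chain of resonators.}
Write $m=m^-$. If $m=1$, the design $\omega$ gives the upper bounds. So let $m\geq2$, and take $m-1$ domains as in the definition of $m^-$. Join $X_1$ to the first of them, and each of them to the next, by disjoint smooth arcs in $R$. We choose the arcs to stay outside the domains and to meet their boundaries transversally at smooth points. This is possible because disjoint closed Jordan domains, joined by arcs without creating a cycle, do not disconnect $\D$.

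Add to the $j$-th domain a thin tube around the $j$-th arc. We obtain disjoint Jordan domains $R_0'=\omega,R_1',\dots,R_{m-1}'$ such that, for $j\geq1$, we have $\lambda_1(R_j')<\lambda$ and the domains $R_{j-1}'$ and $R_j'$ share a smooth boundary arc through a point $X_j$.

We tune these cavities by slits. For $j\geq1$, let $\gamma_j:[0,1]\to\overline{R_j'}$ be a simple polygonal arc that meets $\partial R_j'$ only at $\gamma_j(0)$, a point distinct from all the $X_k$. The sets $R_j(\tau)=R_j'\setminus\gamma_j([0,\tau])$ are simply connected domains. A simply connected domain of inradius $r$ has $\lambda_1\geq1/(4r^2)$ (see \cite{Ma}), so we can choose $\gamma_j$ dense enough that $\lambda_1(R_j(1))>\lambda$.

The function $\tau\mapsto\lambda_1(R_j(\tau))$ is continuous by Theorem \ref{thm:sverak}. It is strictly increasing because arcs have positive capacity. Hence it equals $\lambda$ at some $\tau_j\in(0,1)$, and takes all nearby values near $\tau_j$. Put $R_0=\omega$ and $R_j=R_j(\tau_j)$. Let $\phi_0=\phi$, and let $\phi_j$ be the positive normalized first eigenfunction of $R_j$ for $j\geq1$. The eigenspace of $\Omega^0=R_0\cup\dots\cup R_{m-1}$ for $\lambda$ is
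\[
E=E_\omega\oplus\operatorname{span}(\phi_1,\dots,\phi_{m-1}).
\]

Choose small disjoint discs $B_j\subset\D$ centered at $X_j$ and avoiding the slits, such that a smooth arc $\Sigma_j$ divides $B_j$ into $B_j\cap R_{j-1}$ and $B_j\cap R_j$. Define the window $\Sigma_j^\varepsilon=\Sigma_j\cap B(X_j,\varepsilon)$, the open set $U_j^\varepsilon=(B_j\setminus\Sigma_j)\cup\Sigma_j^\varepsilon$, and the strength
\[
g_j(\varepsilon)=\sup\Big\{\Big(\int_{\Sigma_j}\varphi\Big)^2\ \Big|\ \varphi\in H_0^1(U_j^\varepsilon),\ \|\nabla\varphi\|=1\Big\}.
\]
Arclength on $\Sigma_j$ belongs to $H^{-1}(B_j)$. By Theorem \ref{thm:sverak} applied in $B_j$, the function $g_j$ is continuous for small $\varepsilon\geq0$. It vanishes only at $\varepsilon=0$.

Fix $b_j>0$ and $d_j\in\R$ for $1\leq j\leq m-1$. For large $T$, choose $\varepsilon_j(T)\to0$ and $\tau_j(T)\to\tau_j$ such that
\[
g_j(\varepsilon_j(T))=\frac{\lambda^2b_j}T,\qquad\frac1{\lambda_1(R_j(\tau_j(T)))}=\frac1\lambda+\frac{d_j}T.
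\]
Let $\Omega_T^0$ be the union of $\omega$ and of the $R_j(\tau_j(T))$. Let $\Omega_T$ be the union of $\Omega_T^0$ and of the windows $\Sigma_j^{\varepsilon_j(T)}$. All components of these two sets are simply connected, and $\partial\D$ is connected. Hence both sets belong to $\mathcal O_\omega^1\subset\mathcal O_\omega^N$. Both converge to $\Omega^0$, so $V_T=G_{\Omega_T}-G_{\Omega_T^0}$ tends to zero in norm.

\medskip
\noindent\textbf{Step 3. The effective matrix.}
For $u=u_0+\sum_{j\geq1}c_j\phi_j\in E$, with $u_0\in E_\omega$, let $L_j(u)$ be the sum of the two inward normal derivatives of $u$ at $X_j$. Let $u_T$ be obtained from $u$ by replacing each $\phi_j$, $j\geq1$, with the positive normalized first eigenfunction of $R_j(\tau_j(T))$. Then $u_T\to u$ in $L^2$. By elliptic regularity, the convergence also holds in $C^1$ on each side of $\Sigma_j$, near $X_j$. We claim that
\begin{equation}\label{windows}
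T\,(V_Tu_T,u_T)\longrightarrow\sum_jb_jL_j(u)^2.
\end{equation}

Let $w=V_Tu_T$. By Green's formula,
\[
\int\nabla w\cdot\nabla\varphi=F(\varphi):=\sum_j\int_{\Sigma_j^{\varepsilon_j(T)}}\sigma_j\varphi\qquad\forall\varphi\in H_0^1(\Omega_T),
\]
where $\sigma_j$ is the sum of the two inward normal derivatives of $G_{\Omega_T^0}u_T$. On the window, $\sigma_j=L_j(u)/\lambda+o(1)$ uniformly. Let $n_j$ be the norm of $F$ on $H_0^1(U_j^{\varepsilon_j(T)})$, equipped with the Dirichlet norm. Since $\varphi$ and $|\varphi|$ have the same norm, the term $o(1)$ contributes $o(\sqrt{g_j})$ to $n_j$. Therefore $Tn_j^2\to b_jL_j(u)^2$.

The sets $U_j^{\varepsilon_j(T)}=\Omega_T\cap B_j$ are disjoint, so $\|\nabla w\|^2\geq\sum_jn_j^2$. For the reverse inequality, note that $w$ is orthogonal to $H_0^1(\Omega_T^0)$ for the Dirichlet scalar product. By \eqref{nested},
\[
\|w\|^2=\int\nabla(V_Tw)\cdot\nabla w\leq\|V_T\|^{1/2}\|w\|\,\|\nabla w\|,
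\]
and so $\|w\|=o(\|\nabla w\|)$. Take fixed cutoffs $\chi_j\in C_c^\infty(B_j;[0,1])$ equal to $1$ near $X_j$. Then
\[
\|\nabla w\|^2=\sum_jF(\chi_jw)\leq\Big(\sum_jn_j^2\Big)^{1/2}(1+o(1))\,\|\nabla w\|.
\]
Since $(V_Tu_T,u_T)=\|\nabla w\|^2$, this proves \eqref{windows}.

By the choice of $\tau_j(T)$, the function $T(G_{\Omega_T^0}-\lambda^{-1})u_T$ converges to $\sum_jd_jc_j\phi_j$. Together with \eqref{nested} and \eqref{windows}, this gives $\|(G_{\Omega_T}-\lambda^{-1})u_T\|^2=o(1/T)$. Let $(\mu_k,\psi_k)$ be the eigenpairs of $\Omega_T$ given by Lemma \ref{lem:split}. Then \eqref{split} yields
\begin{equation}\label{effective}
\sum_kT(\mu_k^{-1}-\lambda^{-1})(u_T,\psi_k)^2\longrightarrow(\mathsf Au,u):=\sum_jd_jc_j^2+\sum_jb_jL_j(u)^2,
\end{equation}
which defines a symmetric operator $\mathsf A$ on $E$.

From any sequence $T\to+\infty$ we can extract a subsequence along which the $\psi_k$ converge in $H^1$ to an orthonormal basis $(\psi_k^*)$ of $E$. The map $u\mapsto((u_T,\psi_k))_k$ then converges to an isometry. Hence \eqref{effective} implies
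\begin{equation}\label{limits}
T(\mu_k^{-1}-\lambda^{-1})\to a_k,\qquad\text{where}\quad\mathsf A\psi_k^*=a_k\psi_k^*.
\end{equation}

\medskip
\noindent\textbf{Step 4. Upper bounds.}
By the choice of $\phi$, the operator $\mathsf A$ vanishes on $E_\omega\cap\phi^\perp$. On the span of $\phi_0,\dots,\phi_{m-1}$ it is a tridiagonal matrix $\mathsf A_0$, with off-diagonal entries $b_jL_j(\phi_{j-1})L_j(\phi_j)$. By Hopf's lemma and the choice of $\phi$, the factors $L_j(\phi_{j-1})$ and $L_j(\phi_j)$ are positive. So the $b_j$ give arbitrary positive off-diagonal entries, and the $d_j$ then give arbitrary diagonal entries, except for the first one. Up to a multiple of the identity, $\mathsf A_0$ is thus an arbitrary Jacobi matrix of size $m$.

Every probability measure on $\R$ with exactly $m$ atoms is the spectral measure of such a matrix at the first basis vector \cite[Chapter 2]{De}. Hence, up to a translation, the spectral measure of $\phi$ for $\mathsf A_0$ can be any such measure. We denote its weights by $w_k$.

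We have $p_{\Omega_T}\to p_{\Omega^0}=\phi$ in $H^1$, so $J^s(\Omega_T)\to J^s$. Let $\beta=\lambda^2\theta'(\lambda)$. By \eqref{limits}, $T(\theta(\mu_k)-\theta(\lambda))\to-\beta a_k$. Formula \eqref{trunc}, with $c_k=(\phi,\psi_k^*)$, gives
\[
\E^T(\Omega_T)\longrightarrow\int_0^1\|e^{it\beta\mathsf A_0}\phi\|_\omega^2\,dt=(1+\lambda)\int_0^1\big|(e^{it\beta\mathsf A_0}\phi,\phi)\big|^2dt,
\]
because $\phi_1,\dots,\phi_{m-1}$ vanish in $\omega$. The limit does not depend on the subsequence. It can be made arbitrarily close to $(1+\lambda)\kappa_m$, and \eqref{reduction} gives the upper bound in \eqref{gapT}.

For \eqref{gapinf}, choose all weights equal to $1/m$. The determinant of $\mathsf A_0$ is a nonzero polynomial in the $d_j$, since the coefficient of $d_1\cdots d_{m-1}$ is $b_1L_1(\phi)^2$. After an arbitrarily small change of the $d_j$, and hence of the weights, $\mathsf A_0$ is therefore invertible. Its eigenvalues are then simple eigenvalues of $\mathsf A$. The $\psi_k^*$ with $c_k\neq0$ are its eigenvectors, and the corresponding $\mu_k$ are distinct for large $T$. For these indices $\|\psi_k^*\|_\omega^2=(1+\lambda)c_k^2$. Formula \eqref{trunc} with infinite horizon now gives $\E^\infty(\Omega_T)\to(1+\lambda)\sum_kw_k^2$. The upper bound in \eqref{gapinf} follows.
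\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Let $\lambda\to\infty$ along the spectrum of $\omega$. By Weyl's law, the multiplicity of $\lambda$ is $o(\lambda)$, and $m^+\sim|R|\lambda/(4\pi)$. Packing $R$ with squares of side slightly larger than $\pi\sqrt{2/\lambda}$ gives $m^-\geq(1-o(1))|R|\lambda/(2\pi^2)$. Thus $m^-/m^+\geq2/\pi-o(1)$.

By Theorem \ref{thm:gap} and Lemma \ref{lem:kappa}, all limit points of the quotient $(J^T-J^s)/(J^\infty-J^s)$ lie between
\[
m^-\kappa_{m^+}\geq\frac1\pi-o(1)\qquad\text{and}\qquad m^+\kappa_{m^-}\leq\frac\pi4+o(1).
\]
Since $1/\pi>0.3$ and $\pi/4<0.8$, it suffices to fix $\lambda$ large. The inequalities persist for nearby data, because the dependence on the data is uniformly Lipschitz. The last assertion follows from $J^T(\Omega)\to J^\infty(\Omega)\geq J^\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rect}]
Take $\lambda=2$, which is a simple eigenvalue of $\omega$. For $\varepsilon=0$, the eigenvalues of $\D$ are the numbers $k^2/m^2+l^2$ with $k,l\geq1$, so $\lambda_{m+1}(\D)>2$. This persists for small $\varepsilon$. As $\omega\cup R\subset\D$, we get $m^+\leq m$. On the other hand, $R$ contains $m-1$ disjoint closed squares of side larger than $\pi$, so $m^-\geq m$. Theorem \ref{thm:gap} now gives the two values.

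By \eqref{lower}, a minimizer of $(P^\infty)$, or a closure point of minimizers of $(P^T)$, satisfies $\delta(\Omega)=0$. Then $p_\Omega=\phi$ is an eigenfunction of $\Omega$, and $J^\infty(\Omega)=J^s+3c_0>J^\infty$. This proves the remaining assertions.
\end{proof}

\section{Proof of Theorem \ref{thm:osc}}\label{sec:osc}

We shall split a triple eigenvalue of the square by a short slit issuing from the boundary. The slit is confined to a cusp whose curvature oscillates slowly. The length of the slit determines the splitting, and its curvature determines the eigenfunctions. The horizon therefore selects a length, and with it a curvature.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:osc}}]
The proof has five steps.

\medskip
\noindent\textbf{Step 1. The geometry and the source.}
The eigenspace $E$ of $\D$ for $\lambda=50$ is spanned by
\[
\sin x_1\sin7x_2,\qquad\sin5x_1\sin5x_2,\qquad\sin7x_1\sin x_2 .
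\]
We use the coordinates $\xi=x_1-\pi/4$ and $\zeta=x_2$, centered at $O=(\pi/4,0)$. For $u\in E$, let $n_u(\xi)=\partial_\zeta u(\xi,0)$. The Wronskian of $\sin x$, $\sin5x$, $\sin7x$ at $\pi/4$ equals $-384/2^{3/2}$. Hence $u\mapsto(n_u(0),n_u'(0),n_u''(0))$ is an isomorphism from $E$ onto $\R^3$. Since $u$ is odd in $\zeta$ and $-\triangle u=50u$,
\begin{equation}\label{taylor}
u=n_u(\xi)\zeta-\tfrac16\big(n_u''(\xi)+50n_u(\xi)\big)\zeta^3+O(\zeta^5\|u\|),
\end{equation}
and this expansion can be differentiated.

Let $E_0=\{u\in E\mid n_u(0)=0\}$. For $q\in[0,1]$, set
\[
\ell_q(u)=q\,n_u'(0)-\tfrac16n_u''(0).
\]
For $u\in E_0$, this is the coefficient of $\zeta^3$ in the restriction of $u$ to the parabola $\xi=q\zeta^2$. Let $(e_q,e_q')$ be an orthonormal basis of $E_0$ with $\ell_q(e_q)=0$. The line $\R e_q$ depends continuously and injectively on $q$. We put
\[
u^*=e_0,\qquad f=50u^*,\qquad a_q=(u^*,e_q)e_q,\qquad b_q=u^*-a_q .
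\]

Fix a small $q_1>0$, so that $a_{q_1}$ and $b_{q_1}$ are both nonzero. They are orthogonal eigenfunctions, so the function $a_{q_1}b_{q_1}+\nabla a_{q_1}\cdot\nabla b_{q_1}$ has zero integral over $\D$. On the bottom side of $\D$ it is a product of two nonzero trigonometric polynomials, so it does not vanish identically. It is therefore negative on some closed disc $Q\subset\D$. The continuous function
\[
\Gamma(q)=(a_q,b_q)_{H^1(\D\setminus Q)}=-\int_Q(a_qb_q+\nabla a_q\cdot\nabla b_q)
\]
thus satisfies $\Gamma(0)=0$ and $\Gamma_*:=\max_{[0,1]}\Gamma>0$.

For small $\alpha>0$, define $q(\zeta)=\sin^2(\alpha\log\zeta)$, so that $|\zeta q'(\zeta)|\leq\alpha$. Set
\[
S=\{O\}\cup\big\{0<\zeta\leq\alpha,\ |\xi-q(\zeta)\zeta^2|\leq\zeta^4\big\},\qquad\omega=\D\setminus(S\cup Q).
\]
The set $\omega$ is connected and is bounded by finitely many $C^{1,1}$ arcs. The complement of an admissible design is connected and contains $\partial\D$, so it avoids $Q$. The admissible designs are therefore exactly the sets $\Omega=\D\setminus K$, where $K$ is compact and connected and $O\in K\subset S$. We put
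\[
h=h(\Omega)=\max_K\zeta=d_{H^c}(\Omega,\D)\in[0,\alpha].
\]
In Steps 2 and 3, the constants $c,C>0$ do not depend on $\alpha$, $\Omega$ or $T$. The notation $o(1)$ refers to $\alpha\to0$ and is uniform in $\Omega$ and $T$. By Theorem \ref{thm:sverak}, the operator $W=G_\D-G_\Omega$ satisfies $\|W\|=o(1)$.

\medskip
\noindent\textbf{Step 2. Capacity estimates.}
Assume that $h>0$, and write $q=q(h)$. For $u\in E$, we have $G_\D u=u/50$, and so
\[
\Capa(u):=\inf_{\varphi\in H_0^1(\Omega)}\|\nabla(u-\varphi)\|^2=50^2(Wu,u).
\]
We claim that, for small $\alpha$,
\begin{align}
\Capa(u)&\leq Ch^6\big(\ell_q(u)^2+\alpha\|u\|^2\big)&&\forall u\in E_0,\label{capup}\\
\Capa(u)&\geq c\big(h^2n_u(0)^2+h^6\ell_q(u)^2\big)-C\alpha^2h^6\|u\|^2&&\forall u\in E.\label{caplow}
\end{align}

Let $u\in E_0$. On the strip $0\leq\zeta\leq3h$, let $\Pi$ be the horizontal projection onto the cusp $\{|\xi-q(\zeta)\zeta^2|\leq\zeta^4\}$. Let $\chi$ be a cutoff equal to $1$ on $B(O,2h)$, supported in $B(O,3h)$, with $|\nabla\chi|\leq C/h$. The Lipschitz function $\chi\,(u\circ\Pi)$ coincides with $u$ on $K\cup\partial\D$. Hence $\Capa(u)$ is at most its Dirichlet energy.

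On the two sides of the cusp, $u\circ\Pi$ equals $U_\pm(\zeta)=u(q(\zeta)\zeta^2\pm\zeta^4,\zeta)$. By \eqref{taylor},
\[
U_\pm'(\zeta)=3\ell_{q(\zeta)}(u)\zeta^2+O(\alpha\zeta^2\|u\|).
\]
Since $|q(\zeta)-q(h)|\leq\alpha|\log(\zeta/h)|$, we obtain
\[
|U_\pm|+h|U_\pm'|\leq Ch^3\big(|\ell_q(u)|+\alpha\|u\|\big)\qquad\text{for }0\leq\zeta\leq3h .
\]
The part of the cusp in the strip has area $O(h^5)$. There we have $|\nabla u|\leq Ch\|u\|$ and $|u|\leq Ch^3\|u\|$, so it contributes $O(h^7\|u\|^2)$ to the energy. As $h\leq\alpha$, this proves \eqref{capup}.

Now let $u\in E$ and $\varphi\in C_c^\infty(\Omega)$. For $r\in[h/2,h]$, the half-circle $C_r$ of center $O$ and radius $r$ meets the connected set $K$ at some point $Y_r$. The function $u-\varphi$ vanishes at the ends of $C_r$ and equals $u$ at $Y_r$. Hence
\[
u(Y_r)^2\leq\pi r\int_{C_r}|\nabla(u-\varphi)|^2 .
\]
At $Y_r$ we have $\zeta=r+O(r^3)$ and $\xi=qr^2+O(\alpha r^2)$. Thus \eqref{taylor} gives
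\[
u(Y_r)=n_u(0)r+\ell_q(u)r^3+O\big(h^3|n_u(0)|+\alpha h^3\|u\|\big).
\]
We integrate with respect to $dr/r$ and use that $\int_{h/2}^h(Ar+Br^3)^2\,dr/r\geq c(A^2h^2+B^2h^6)$ for all real $A,B$. The error $Ch^6n_u(0)^2$ is absorbed for small $\alpha$, and \eqref{caplow} follows.

\medskip
\noindent\textbf{Step 3. An asymptotic formula for the cost.}
Let $\mu_1\leq\mu_2\leq\mu_3$ be the eigenvalues of $\Omega$ near $50$, with orthonormal eigenfunctions $\psi_k$. Set $\epsilon_k=50^{-1}-\mu_k^{-1}\geq0$. For $u\in E$ we have $(G_\Omega-50^{-1})u=-Wu$. Therefore \eqref{split} and \eqref{nested} give
\begin{equation}\label{forms}
\sum_k\epsilon_k(u,\psi_k)^2=(1+o(1))\,50^{-2}\Capa(u)\qquad\forall u\in E.
\end{equation}
Moreover, $u\mapsto((u,\psi_k))_k$ is an isometry from $E$ onto $\R^3$ up to $o(1)$.

We apply the min-max principle, using \eqref{capup} on $\R e_q$ and on $E_0$, and \eqref{caplow} on the orthogonal complements of these two spaces in $E$. Note that $n_u(0)^2+\ell_q(u)^2\geq c\|u\|^2$ for $u\perp e_q$. We find
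\[
\epsilon_1\leq C\alpha h^6,\qquad ch^6\leq\epsilon_2\leq Ch^6,\qquad\epsilon_3\geq ch^2 .
\]
In particular, for small $\alpha$,
\begin{equation}\label{tau}
ch^6\leq\tau(\Omega):=\theta(\mu_2)-\theta(\mu_1)\leq Ch^6 .
\end{equation}

Returning to \eqref{forms} and \eqref{capup}, we get $(u,\psi_3)^2\leq Ch^4\|u\|^2$ for $u\in E_0$, and $(e_q,\psi_2)^2\leq C\alpha$. Hence, up to signs, $\psi_1=e_q+o(1)$ and $\psi_2=e_q'+o(1)$ in $L^2$. The same holds in $H^1$, by $\psi_k=\mu_kG_\Omega\psi_k$ and \eqref{nested}. Also $p_\Omega=u^*+o(1)$ in $H^1$, and $|S|=o(1)$. Formula \eqref{trunc} now gives, for $T\in(0,\infty]$,
\begin{equation}\label{asymp}
\E^T(\Omega)=\|u^*\|^2_{H^1(\D\setminus Q)}-2\Gamma_*\,g(h)\big(1-\sinc(T\tau(\Omega))\big)+o(1),
\end{equation}
where $g(h)=\Gamma(q(h))/\Gamma_*\leq1$. With the conventions $g(0)=0$ and $\tau(\D)=0$, this also holds for $h=0$.

By \eqref{tau}, there is $L>1$, independent of $\alpha$, such that
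\begin{equation}\label{regimes}
\begin{aligned}
Th^6\geq L\ &\Longrightarrow\ |g(h)\sinc(T\tau)|\leq0.01&&\text{and}\quad T\tau>3\pi/2,\\
Th^6\leq1/L\ &\Longrightarrow\ |g(h)(1-\sinc(T\tau))|\leq0.01&&\text{and}\quad T\tau<3\pi/2.
\end{aligned}
\end{equation}
In the remaining range we have $|q(h)-q(T^{-1/6})|\leq\alpha\log L$. We now fix $\alpha$ so small that the error in \eqref{asymp} is at most $0.01\,\Gamma_*$ and
\begin{equation}\label{middle}
1/L\leq Th^6\leq L\ \Longrightarrow\ |g(h)-g(T^{-1/6})|\leq0.01 .
\end{equation}

\medskip
\noindent\textbf{Step 4. The target.}
We have $p_\D=u^*$. Let $p^\sharp=p_{\D\setminus S}$. The difference $p^\sharp-u^*$ is harmonic in the connected set $\D\setminus S$. If it vanished in $\omega$, then $u^*$ would vanish on $\partial S$, and $50$ would be an eigenvalue of the interior of $S$. This is impossible for small $\alpha$, since $S$ lies in a strip of width $\alpha$. Hence $\|p^\sharp-u^*\|_\omega>0$.

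For $M\geq0$, take $z=u^*+M(p^\sharp-u^*)\in H_0^1(\D)$. Put $\gamma=2c_0\Gamma_*$ and
\[
\mathcal V(\Omega)=\frac{J^s(\Omega)-J^s(\D)}\gamma=\frac{\|p_\Omega-u^*\|_\omega^2-2M(p_\Omega-u^*,p^\sharp-u^*)_\omega}\gamma .
\]
The infimum of $\mathcal V(\Omega)-g(h(\Omega))$ over all designs is a Lipschitz function of $M$. It is at least $-1$ for $M=0$, and it tends to $-\infty$ as $M\to+\infty$. We fix $M$ so that
\begin{equation}\label{tuning}
\inf_\Omega\big(\mathcal V(\Omega)-g(h(\Omega))\big)=-1.1 .
\end{equation}
Since $\mathcal V$ is continuous and $\mathcal V(\D)=0$, there is $h_1>0$ such that $|\mathcal V(\Omega)|\leq0.01$ whenever $h(\Omega)\leq h_1$.

Let $J_0=J^s(\D)+c_0\|u^*\|_{H^1(\D\setminus Q)}^2$. From now on $J_0$ and $\mathcal V$ are frozen, and the data vary in a small open neighborhood $\mathcal U$ of $(f,z)$. Set $F^T(\Omega)=(J^T(\Omega)-J_0)/\gamma$. By \eqref{reduction}, \eqref{asymp} and the Lipschitz dependence on the data, we can choose $\mathcal U$ and $T_0$ so that
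\begin{equation}\label{model}
\big|F^T(\Omega)-\mathcal V(\Omega)+g(h)\big(1-\sinc(T\tau(\Omega))\big)\big|\leq0.01
\end{equation}
for all designs, all $T\in[T_0,\infty]$ and all data in $\mathcal U$. We may also assume that $J^s(\Omega)$ varies by at most $0.01\gamma$ over $\mathcal U$, for every $\Omega$.

\medskip
\noindent\textbf{Step 5. Conclusion.}
The function $T\mapsto g(T^{-1/6})$ is periodic in $\log T$, with period $6\pi/\alpha$. It vanishes at $T=1$ and equals $1$ at some $T_*$. We take $\rho=e^{6\pi/\alpha}$.

By \eqref{regimes}, \eqref{tuning} and \eqref{model}, for every fixed $h_2>0$ and all large $T$,
\begin{equation}\label{far}
h(\Omega)\geq h_2\ \Longrightarrow\ F^T(\Omega)\geq-1.12 .
\end{equation}
Moreover $\inf F^\infty\leq-1.09$. By Proposition \ref{prop:general}(i), it follows that $\min F^T\leq-1.08$ for all large $T$.

Let $T=T_n$, with $n$ large. Consider the designs for which $K$ is the arc $\xi=q(\zeta)\zeta^2$, $0\leq\zeta\leq h$. Along this family, $\tau$ is a continuous function of $h$ by Theorem \ref{thm:sverak}. By \eqref{regimes}, there is $h$ with $1/L\leq T_nh^6\leq L$ and $T_n\tau=3\pi/2$. For this design we have $h\leq h_1$, $g(h)\geq0.99$ by \eqref{middle}, and $\sinc(T_n\tau)<-0.21$. Therefore
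\[
\min F^{T_n}\leq0.02-0.99\times1.21<-1.17 .
\]
Comparing with \eqref{far}, we obtain $h(\Omega^{T_n})\to0$.

Now let $T=T_n'$. In each of the three ranges of \eqref{regimes} and \eqref{middle}, we have $g(h)(1-\sinc(T'_n\tau))\leq1.01$. Hence $F^{T'_n}(\Omega)\geq-1.03$ whenever $h(\Omega)\leq h_1$. For large $n$, the minimizers thus satisfy $h(\Omega^{T_n'})>h_1$, and \eqref{far} gives $\min F^{T_n'}\geq-1.12$. This proves (i) and (ii), with $d=\min(0.05\gamma,h_1)$.

Finally, designs with $h\leq h_1$ satisfy $F^\infty\geq-1.02$ and $\mathcal V\geq-0.01$. On the other hand, $\inf F^\infty\leq-1.09$, and $\inf\mathcal V\leq-0.1$ by \eqref{tuning}. For all data in $\mathcal U$, these designs therefore stay a fixed amount above the infimum in both $(P^\infty)$ and $(P^s)$. This proves (iii).
\end{proof}

\section{Conclusions and further comments}\label{sec:con}

The large-time theorem of \cite{TZZ} depends on dissipation in an essential way. Without it, optimal designs can exploit eigenvalue splittings of size $1/T$, which neither the stationary problem nor the infinite-horizon problem detects. We close with three questions that our results do not settle.

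\medskip
\noindent\textbf{Regular geometries.}
In Theorem \ref{thm:osc} we have $N=1$, and the unobserved region contains a cusp that touches $\partial\D$. Under (H) we have shown that the limit of $J^T$, if it exists, can differ from both $J^s$ and $J^\infty$. We do not know whether it exists for all data.

\medskip
\noindent\textbf{Size of the gap.}
In Corollary \ref{cor:rect}, the quotient $(J^T-J^s)/(J^\infty-J^s)$ tends to $m\kappa_m$, whose infimum over $m$ is exactly $\frac12$. It would be interesting to know whether other data can give a smaller limit. The constants $\pi/4$ and $1/\pi$ behind Corollary \ref{cor:all} come from comparing a packing by squares with Weyl's law, and we do not claim that they are sharp.

\medskip
\noindent\textbf{Weak damping.}
For a damped wave equation with a damping coefficient of order $1/T$, dissipation and the exchange of energy between cavities act on the same time scale. This is the natural regime in which to look for a transition between the results of \cite{TZZ} and those proved here.

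\end{document}
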